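# Consistent local maximizers in Gaussian graphical model-based heterogeneity analysis: a short proof via convexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ren et al. (2022) estimate a mixture of Gaussian graphical models with an unknown number of subgroups by penalized fusion. We give a short, self-contained proof that their objective has a local maximizer with the correct number of subgroups, the correct supports, and at least their rate of convergence. We assume bounded eigenvalues, a fraction of missing information bounded away from one, a penalty of MCP or SCAD type, and explicit conditions on dimension, tuning, and signal strength. In natural parameters the log-likelihood is a difference of two convex functions, only one of which is random. Markov's inequality at the vertices of a polytope then controls both the estimation error and the scores. The published theorem follows, with its regularity conditions taken from related papers, after two amendments. Its signal inequalities need a margin of vanishing relative size, and in bounded dimension its sparsity tunings must dominate $n^{-1/2}$. Examples show that neither amendment can be omitted.

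**KEYWORDS**
convexity, Gaussian graphical model, missing information, penalized fusion

## 1 | INTRODUCTION

Patients with one diagnosis often form subgroups that differ in the levels of their molecular measurements and in how those measurements are connected. A mixture of Gaussian graphical models (GGMs) describes this situation, but the number of components is rarely known. Ren et al. (2022) fit too many components and merge them with a concave fusion penalty, while two further penalties make the means and precision matrices sparse. Their Theorem 1 asserts recovery of the number of subgroups, a rate of convergence, and recovery of the supports.

The difficulty is that the likelihood is not concave and the number of nonzero parameters may be nearly as large as the sample size. Classical Taylor arguments, such as that of Fan and Peng (2004), require far fewer parameters. The closest earlier analysis is by Hao et al. (2018), who take the number of subgroups as known. They work with the EM surrogate function and combine a gradient stability lemma, restricted strong concavity, and concentration bounds for posterior-weighted moments. Li et al. (2023) extend the fusion theorem to conditional GGMs under the separability condition of Hao et al.

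Other work on overfitted mixtures addresses different estimators. Manole and Khalili (2021) fuse atoms in fixed dimension. Khalili et al. (2026) select features in overfitted regression mixtures of fixed dimension. Pham et al. (2026) study $\ell_1$-penalized Gaussian location mixtures with known covariance.

Our goal is an elementary proof of the fusion theorem. It consists of one moment calculation, one union bound, and three short deterministic steps. It needs no EM surrogate, empirical Hessian, concentration inequality for scores, or chaining, and it uses no lemma from the papers above. It also removes a factor $\sqrt{\log p}$ from the rate, the growth restriction on the number of fitted components, and the lower bound on the order of the fusion tuning parameter.

Two qualifications concern the relation to the published statement. First, Conditions B.1–B.5 of Ren et al. and their proof appear in a supplement to which we did not have access. Our conditions are modeled on those printed in Hao et al. (2018) and Li et al. (2023), and Section 2.2 makes the comparison with those versions. Second, under such conditions the printed theorem is false in boundary cases. Corollary 1 gives the amended statement, and Proposition 2 shows that the amendments are needed.

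## 2 | METHODS

Let $x_1,\ldots,x_n\in\mathbb R^p$, $p\ge2$, be independent draws from
$$\sum_{l=1}^{K_0}\pi_l^*f(x;\Upsilon_l^*),\qquad \Upsilon_l^*=\operatorname{vec}(\mu_l^*,\Theta_l^*).$$
Here $f(\cdot\,;\Upsilon_l^*)$ is the Gaussian density with mean $\mu_l^*$ and precision matrix $\Theta_l^*=(\Sigma_l^*)^{-1}$. The $\Upsilon_l^*$ are distinct, and $\pi_{\min}=\min_l\pi_l^*>0$. All of these quantities may depend on $n$. Write $(z,x)$ for a generic label and observation, and put $\tau_l(x)=P(z=l\mid x)$. Expectations are taken under the true law.

### 2.1 | Penalized estimation

For $K\ge K_0$ and $\Omega_k=\operatorname{vec}(\mu_k,\Theta_k)$, the objective of Ren et al. is
$$\mathcal L(\Omega,\pi)=L(\Omega,\pi)-\mathcal P(\Omega),\qquad L(\Omega,\pi)=\frac1n\sum_{i=1}^n\log\sum_{k=1}^K\pi_kf(x_i;\Omega_k),\tag{1}$$
where
$$\mathcal P(\Omega)=\sum_{k,j}p(|\mu_{kj}|,\lambda_1)+\sum_k\sum_{i\ne j}p(|\theta_{kij}|,\lambda_2)+\sum_{k<k'}p(\|\Omega_k-\Omega_{k'}\|_2,\lambda_3).$$
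The weights range over the simplex, and each $\Theta_k$ is symmetric positive definite. The distinct values among the $\widehat\Omega_k$ are denoted by $\widehat\Upsilon_1,\ldots,\widehat\Upsilon_{\widehat K_0}$.

With a bounded penalty and $K\ge2$, the objective is unbounded above, since one component can collapse onto an observation. As in Li et al. (2023), all three assertions therefore refer to one local maximizer.

#### 2.1.1 | Rationale

Every $K_0$-component mixture arises by tilting the true law of $(z,x)$ by $e^{g}$, where $g$ is quadratic in $x$. The log-likelihood ratio is then $F(g)-A(g)$, with both terms convex and only $F$ random. A convex function on a polytope is largest at a vertex, so finitely many tail bounds control $F$ on a whole ball. This produces an oracle local maximizer. Bounds on a convex function also bound its slopes, so the same event controls the scores. Finally, duplicating a fitted component only rescales its scores, and the kinks of the penalty make the duplicated fit a local maximizer of (1).

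The individual tools are classical. The decomposition $F-A$ for incomplete exponential family data appears in Sundberg (1974) and Dempster et al. (1977). Markov's inequality for the square root of a likelihood ratio is used, for example, by Wong and Shen (1995). Enclosing a ball in the convex hull of a dilated net is standard convex geometry. Comparing the likelihood on a sphere with its value at the center follows Fan and Li (2001). Showing that an oracle estimator is locally optimal for a fusion objective follows Ma and Huang (2017). The simplification here comes from obtaining every stochastic estimate from a single bound on $F$.

### 2.2 | Statistical properties

Let $\mathcal D_l$ be the support of $\mu_l^*$ and $\mathcal S_l$ the off-diagonal support of $\Theta_l^*$, with estimated versions $\widehat{\mathcal D}_l$ and $\widehat{\mathcal S}_l$. Put $d=\max_l|\mathcal D_l|$ and $s=\max_l|\mathcal S_l|$. Let $b_0$ be the smallest absolute value of an entry on these supports, and let $b=\min_{l\ne l'}\|\Upsilon_l^*-\Upsilon_{l'}^*\|_2$. Empty minima are infinite.

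Let $\mathcal Q$ be the space of functions $g(z,x)$ with $Eg=0$ that are, for each $z$, polynomials of degree at most two in $x$. Equip it with the Euclidean norm $\|g\|=(Eg^2)^{1/2}$. The constants in the following conditions are positive and do not depend on $n$.

**Condition 1.** The eigenvalues of every $\Theta_l^*$ lie in $[\beta_1,\beta_2]$.

**Condition 2.** For some $\kappa\le1$, we have $E\{E(g\mid x)^2\}\ge\kappa\|g\|^2$ for all $g\in\mathcal Q$.

**Condition 3.** For each $\lambda>0$, the function $p(t,\lambda)$ vanishes at $t=0$, is at least $c\lambda t$ for all sufficiently small $t>0$, and is constant for $t\ge a\lambda$.

Condition 1 is (C1) of Li et al. (2023). Condition 3 is weaker than their (C7) and holds for SCAD (Fan and Li, 2001) and MCP (Zhang, 2010). No bound on the means or on the row sums of the precision matrices is needed.

The elements of $\mathcal Q$ are the complete-data scores. Condition 2 thus says that hiding the labels leaves at least a fraction $\kappa$ of the Fisher information. It replaces the separability condition of Hao et al. (2018, Condition 3.2) and Li et al. (2023, (C6)), which reads
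$$\tau_l(x)\tau_{l'}(x)\le\eta/(K_0-1)\quad\text{almost surely, for all } l\ne l'.\tag{2}$$
There $\eta=\gamma/(24\sqrt W)$, where $\gamma$ is a small constant and $W$ is a maximum of score moments that grows with $p$.

**Proposition 1.** *There is an absolute constant $\omega>0$ for which the following hold.*

*(a) If $E\{\tau_l(1-\tau_l)\}\le\omega\pi_l^*$ for every $l$, then Condition 2 holds with $\kappa=1/2$.*

*(b) Under Condition 1, the hypothesis of (a) holds if $\|\mu_l^*-\mu_{l'}^*\|_2^2\ge8\beta_1^{-1}\log\{1/(\omega\pi_{\min})\}$ for all $l\ne l'$.*

*(c) If $\pi_{\min}\ge c_0/K_0$ and (2) holds with $\eta<c_0/4$, then Condition 2 holds. In fact, these assumptions force $K_0=1$.*

Condition 2 therefore covers both the literal separability condition, which is degenerate, and its averaged form (a), which well-separated mixtures satisfy.

**Theorem 1.** *Suppose that Conditions 1–3 hold and that*
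$$\delta_n:=\sqrt{\frac{K_0(s+p)}{n\pi_{\min}}}\to0.$$
*Let $K\ge K_0$ and $\lambda_3>0$, and assume*
$$\min\{\lambda_1,\ \lambda_2,\ b_0-a\max(\lambda_1,\lambda_2),\ b-a\lambda_3\}\big/\delta_n\to\infty.\tag{3}$$
*Then there is an estimator that, with probability tending to one, is a local maximizer of (1) in $(\Omega,\pi)$, and that has the following properties.*

1. *(Number of subgroups) $P(\widehat K_0=K_0)\to1$.*
2. *(Rate) $\sum_{l=1}^{K_0}\big(\|\widehat\mu_l-\mu_l^*\|_2+\|\widehat\Theta_l-\Theta_l^*\|_F\big)=O_p(\sqrt{K_0}\,\delta_n)$.*
3. *(Supports) $P(\widehat{\mathcal D}_l=\mathcal D_l\text{ and }\widehat{\mathcal S}_l=\mathcal S_l\text{ for all }l)\to1$.*

For weights of a common order, the rate is $K_0^{3/2}\sqrt{(s+p)/n}$. To recover the published form, put $\varepsilon_n=K_0^2\sqrt{(s+p)\log p/n}$. Hao et al. take $\pi_l^*=1/K_0$, and we need only $\pi_{\min}\gtrsim K_0^{-2}$.

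**Corollary 1** (Theorem 1 of Ren et al., amended). *Suppose that Conditions 1–3 hold and $\pi_{\min}\gtrsim K_0^{-2}$. Assume the published requirements*
$$K\varepsilon_n\to0,\quad \lambda_1,\lambda_2\gtrsim\varepsilon_n,\quad\lambda_3\gg K\varepsilon_n,\quad b_0>a\max(\lambda_1,\lambda_2),\quad b>a\lambda_3,$$
*together with two amendments:*

*(i) $\sqrt n\min(\lambda_1,\lambda_2)\to\infty$, which is automatic if $p\to\infty$;*

*(ii) the inequalities for $b_0$ and $b$ hold with margins of larger order than $\delta_n$.*

*Then the conclusions of Theorem 1 hold. In particular, the error is*
$$O_p\Big(K_0^2\big(\sqrt{d\log p/n}+\sqrt{(s+p)\log p/n}\big)\Big).$$

The proof shows, without using (ii), that $\delta_n=o(\lambda_j)$ for $j=1,2,3$. Amendment (ii) therefore changes the published thresholds only by a factor $1+o(1)$. The printed inequalities suffice as they stand whenever Condition 3 also holds with some constant smaller than $a$. For comparison, Li et al. (2023) replace $a$ by $a+0.5$ in both inequalities.

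**Proposition 2.** *For MCP, Corollary 1 becomes false if (i) is omitted, or if either margin in (ii) is omitted.*

All proofs are given in the Supporting Information below. The proof of Theorem 1 occupies Section A and uses neither proposition.

## 3 | DISCUSSION

Theorem 1, like the published rate statement, asserts existence. It does not identify the local maximizer that an algorithm will reach. The proof shows why no lower bound on the order of $\lambda_3$ is needed: at the oracle fit, separating two copies of a component along its support has no first-order effect on the likelihood. A theory that guides the choice of $\lambda_3$ would have to exclude unwanted local maximizers as well.

The logarithm disappears from the rate because the local maximizer is exactly an oracle estimator. This relies on the signal condition (3), and we claim nothing about weaker signals.

## SUPPORTING INFORMATION

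### A | Proof of Theorem 1

Put $m=K_0(s+p)$, fix a large constant $M$, and let $r=M\sqrt{m/n}$. Then $r\le r/\sqrt{\pi_{\min}}=M\delta_n\to0$. Throughout, $n$ is large enough given $M$, and $C$ denotes constants depending only on $\beta_1,\beta_2$. A coordinate $\mu_{lj}$ or $\theta_{lij}=\theta_{lji}$ is called *null* if its true value is zero.

#### A.1 | Natural parameters

With $y=x-\mu_l^*$ and symmetric matrices $D_l$, write $g\in\mathcal Q$ as
$$g(l,x)=\alpha_l+u_l^\top y-\tfrac12\{y^\top D_ly-\operatorname{tr}(D_l\Sigma_l^*)\}.$$
Then $\|g\|^2=\sum_l\pi_l^*\sigma_l^2$, where
$$\sigma_l^2:=E(g^2\mid z=l)=\alpha_l^2+u_l^\top\Sigma_l^*u_l+\tfrac12\operatorname{tr}\{(D_l\Sigma_l^*)^2\}\ge(\|u_l\|_2^2+\|D_l\|_F^2)/C.$$

Suppose that every $\Theta_l^*+D_l$ is positive definite. Multiplying the true density of $(z,x)$ by $e^g/Ee^g$ and completing the square gives a density $\pi_zf(x;\Upsilon_z)$ with positive weights and
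$$\Theta_l=\Theta_l^*+D_l,\qquad\mu_l=\mu_l^*+\Theta_l^{-1}u_l.$$
Conversely, $g$ is recovered by centering $\log[\pi_zf(x;\Upsilon_z)/\{\pi_z^*f(x;\Upsilon_z^*)\}]$. So $g\leftrightarrow(\Upsilon,\pi)$ is a smooth change of coordinates. Since $\sum_l\sigma_l^2\le\|g\|^2/\pi_{\min}$, its domain contains the ball $\|g\|\le3r$, and on that ball
$$\Big(\sum_l\|\Upsilon_l-\Upsilon_l^*\|_2^2\Big)^{1/2}\le CM\delta_n.\tag{A1}$$

The average log-likelihood ratio against the truth is $\ell(g)=F(g)-A(g)$, where
$$F(g)=\frac1n\sum_{i=1}^n\log E(e^g\mid x=x_i),\qquad A(g)=\log Ee^g.$$
Both functions are convex by Hölder's inequality, and $A\ge0$ by Jensen's inequality.

#### A.2 | Two lemmas

**Lemma 1.** *Uniformly over $\|g\|\le3r$,*
$$A(g)=\{\tfrac12+o(1)\}\|g\|^2,\qquad E\sqrt{E(e^g\mid x)}\le1+\{\tfrac14-\tfrac\kappa8+o(1)\}\|g\|^2.$$

*Proof.* Given $z=l$, whitening and rotating $x$ gives $g=\alpha_l+\sum_j\{v_j\xi_j+w_j(\xi_j^2-1)\}$ with independent standard normal $\xi_j$, and $\sigma_l^2=\alpha_l^2+\sum_j(v_j^2+2w_j^2)$. If $\sigma_l\le1/4$, then
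$$\log E(e^g\mid z=l)=\alpha_l+\sum_j\Big\{\frac{v_j^2}{2-4w_j}-w_j-\frac12\log(1-2w_j)\Big\}\le\alpha_l+\sum_j(v_j^2+2w_j^2)\le1.$$
Applying this to $\pm g/(4\sigma_l)$ shows that, for every $g\in\mathcal Q$ with $\sigma_l>0$,
$$E\big(e^{|g|/(4\sigma_l)}\mid z=l\big)\le2e.\tag{A2}$$
On the ball, $\max_l\sigma_l\le3M\delta_n\to0$. Hence
$$\rho:=E(|g|^3e^{3|g|})\le C\sum_l\pi_l^*\sigma_l^3=o(\|g\|^2).$$

Put $Y=E(e^g-1\mid x)$ and $h=E(g\mid x)$. Taylor's formula gives $EY=\|g\|^2/2+O(\rho)$, which proves the first claim. It also gives $|Y-h|\le E(g^2e^{|g|}\mid x)$. By the Jensen and Hölder inequalities, $E|Y|^3\le\rho$ and $E|h(Y-h)|\le\rho^{1/3}\rho^{2/3}$. Condition 2 now yields
$$EY^2\ge Eh^2-2\rho\ge\kappa\|g\|^2-2\rho.$$
The second claim follows from $\sqrt{1+Y}\le1+Y/2-Y^2/8+Y^3/16$, valid for $Y>-1$. ∎

For a pair $e=\{i,j\}$ with $i\ne j$, let $V_e\subset\mathcal Q$ be the subspace in which each $D_l$ is supported on the diagonal, $\mathcal S_l$, and the entries $(i,j)$, $(j,i)$. Its dimension is at most $K_0(2p+s+2)\le3m$.

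**Lemma 2.** *If $M$ is large enough in terms of $\kappa$, then with probability at least $1-e^{-M}$,*
$$F(g)\le(\tfrac12-\tfrac\kappa{16})R^2\quad\text{for all }e,\ \text{both }R\in\{r,2r\},\ \text{and all }g\in V_e\text{ with }\|g\|\le R.\tag{A3}$$

*Proof.* Let $\epsilon=1-(1+\kappa/4)^{-1/2}$, and take a maximal $\epsilon$-separated subset of the unit sphere of $V_e$. By comparison of volumes, it has at most $(3/\epsilon)^{3m}$ points. Every unit vector has inner product at least $1-\epsilon$ with one of these points, so their convex hull contains the ball of radius $1-\epsilon$. After dilation we obtain a polytope that contains the ball of radius $R$ and whose vertices satisfy $\|g\|^2=(1+\kappa/4)R^2\le9r^2$. Since $F$ is convex, it suffices to bound $F$ at these vertices.

Note that $(\frac14-\frac\kappa8)(1+\frac\kappa4)<\frac14-\frac\kappa{16}$. At a vertex, independence and Lemma 1 therefore give
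$$Ee^{nF(g)/2}=\Big\{E\sqrt{E(e^g\mid x)}\Big\}^n\le\exp\{(\tfrac14-\tfrac\kappa{16})nR^2\}.$$
By Markov's inequality, the bound in (A3) fails at this vertex with probability at most $e^{-\kappa nR^2/32}\le e^{-\kappa M^2m/32}$. The total failure probability is at most $p^2(3/\epsilon)^{3m}e^{-\kappa M^2m/32}$. Since $p\le m$, this is below $e^{-M}$ for large $M$. ∎

#### A.3 | Construction of the local maximizer

Fix a sample satisfying (A3). The three steps below are deterministic.

**Step 1: the oracle fit.** Let $\hat g$ maximize $\ell$ over the compact set of $g$ with $\|g\|\le r$ whose parameters vanish at all null coordinates. This set contains $0$ and lies in every $V_e$. At its points of norm $r$, (A3) and Lemma 1 give
$$\ell(g)\le\{-\kappa/16+o(1)\}r^2<0=\ell(0).$$
Hence $\|\hat g\|<r$. The corresponding $(\widehat\Upsilon,\tilde\pi)$ is thus a local maximizer of the $K_0$-component likelihood with the null coordinates held at zero. In particular, its scores in the non-null coordinates vanish.

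By (A1) and (3), the entries of $\widehat\Upsilon_l$ on $\mathcal D_l$ and $\mathcal S_l$ exceed $a\max(\lambda_1,\lambda_2)$ in absolute value, and $\|\widehat\Upsilon_l-\widehat\Upsilon_{l'}\|_2>a\lambda_3$ for $l\ne l'$. So the $K_0$ components are distinct and have the true supports.

**Step 2: the null scores.** We have $F(\hat g)\ge A(\hat g)\ge0$. For a unit vector $v\in V_e$, both $F$ and $A$ are at most $3r^2$ at $\hat g\pm rv$, by (A3) and Lemma 1. For $H=F$ and for $H=A$, convexity gives
$$\pm r\,\partial_vH(\hat g)\le H(\hat g\pm rv)-H(\hat g)\le3r^2.$$
Therefore $|\partial_v\ell(\hat g)|\le6r$.

At the oracle fit, the derivatives of $g$ with respect to $\mu_{lj}$ and $\theta_{lij}$, $i\ne j$, are the centered versions of
$$1(z=l)\{\widehat\Theta_l(x-\widehat\mu_l)\}_j\quad\text{and}\quad1(z=l)\{\widehat\Theta_l^{-1}-(x-\widehat\mu_l)(x-\widehat\mu_l)^\top\}_{ij}.$$
Each lies in some $V_e$, and has norm at most $C$ by Condition 1 and (A1). By the chain rule, every null score is at most $Cr$ in absolute value. By (3), $Cr<c\lambda$, where $\lambda=\min(\lambda_1,\lambda_2)$.

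**Step 3: duplication.** Put $l(k)=\min(k,K_0)$ and $\widehat\Omega_k=\widehat\Upsilon_{l(k)}$. Obtain $\widehat\pi$ from $\tilde\pi$ by dividing $\tilde\pi_{K_0}$ equally among $k=K_0,\ldots,K$. Component $k$ inherits the null coordinates of subgroup $l(k)$. The fitted density is unchanged, so $\partial L/\partial\Omega_k$ at $(\widehat\Omega,\widehat\pi)$ equals the score of subgroup $l(k)$ multiplied by $\widehat\pi_k/\tilde\pi_{l(k)}\le1$. It is zero in the non-null coordinates and below $c\lambda$ in absolute value in the null ones.

Let $(\Omega,\pi)$ lie in a sufficiently small neighborhood of $(\widehat\Omega,\widehat\pi)$, which may depend on the sample. Let $\Omega_k'$ be $\Omega_{l(k)}$ with its null coordinates set to zero. Then $\Omega'\to\widehat\Omega$ as $\Omega\to\widehat\Omega$. Let $N$ be the sum of the absolute values of the null coordinates of $\Omega$, and let $T=\sum_{k>K_0}\|\Omega_k-\Omega_{K_0}\|_2$.

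The null part of $\Omega-\Omega'$ has $\ell_1$ norm $N$, and the remaining part has $\ell_2$ norm at most $T$. The mean value theorem and continuity of $\nabla L$ give
$$L(\Omega,\pi)-L(\Omega',\pi)\le c\lambda N+c\lambda_3T.$$
By Step 1, each penalty term with a nonzero argument at $\widehat\Omega$ is locally constant. All other terms vanish at $\Omega'$, and Condition 3 bounds them below at $\Omega$. Hence
$$\mathcal P(\Omega')=\mathcal P(\widehat\Omega),\qquad\mathcal P(\Omega)-\mathcal P(\Omega')\ge c\lambda N+c\lambda_3T.$$
After its copies are merged, $(\Omega',\pi)$ is a $K_0$-component parameter near $(\widehat\Upsilon,\tilde\pi)$ with zero null coordinates. The last two displays and Step 1 now yield
$$\mathcal L(\Omega,\pi)\le\mathcal L(\Omega',\pi)\le\mathcal L(\widehat\Omega,\widehat\pi).$$

**Conclusion.** Fix any large integer $M$. For all large $n$, with probability at least $1-e^{-M}$, the objective has a local maximizer with $\widehat K_0=K_0$, the true supports, and total error at most $CM\sqrt{K_0}\,\delta_n$. The error bound follows from (A1) and the Cauchy–Schwarz inequality. For each sample, select such a maximizer for the least positive integer $M$ for which one exists, and define the estimator arbitrarily if there is none. This estimator has all the asserted properties. ∎

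### B | Proof of Corollary 1

The bound on $\pi_{\min}$ gives
$$\delta_n\lesssim K_0^{3/2}\sqrt{(s+p)/n}=\varepsilon_n/\sqrt{K_0\log p}.$$
Hence $\delta_n\to0$, $\delta_n=o(\lambda_3)$, and $\sqrt{K_0}\,\delta_n=O(\varepsilon_n)$. With $\lambda=\min(\lambda_1,\lambda_2)$ and $s+p\le p^2$, we also have
$$\lambda/\delta_n\gtrsim\max\big\{\sqrt{K_0\log p},\ \sqrt n\,\lambda/(K_0^{3/2}p)\big\}.$$
Along any subsequence on which the first term is bounded, the second diverges by (i). So $\lambda/\delta_n\to\infty$. Together with (ii), this gives (3), and Theorem 1 applies. ∎

### C | Proof of Proposition 1

(a) Write $g_l=g(l,x)$. Then
$$\operatorname{Var}(g\mid x)=\sum_{l<l'}\tau_l\tau_{l'}(g_l-g_{l'})^2\le2\sum_l\tau_l(1-\tau_l)g_l^2.$$
The hypothesis says that $E(1-\tau_l\mid z=l)\le\omega$. By (A2), $E(g^4\mid z=l)\le B\sigma_l^4$ for an absolute constant $B$. The Cauchy–Schwarz inequality gives
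$$E\operatorname{Var}(g\mid x)\le2\sum_l\pi_l^*E\{(1-\tau_l)g^2\mid z=l\}\le2\sqrt{B\omega}\,\|g\|^2.$$
Take $\omega=1/(16B)$ and use the law of total variance.

(b) Write $f_l=f(\cdot\,;\Upsilon_l^*)$, and let $\Delta$ be the least distance between two means. Gaussian integration gives $\int\sqrt{f_lf_{l'}}\le e^{-\beta_1\Delta^2/8}$ for $l\ne l'$. Since $\tau_{l'}\le\{\pi_{l'}^*f_{l'}/(\pi_l^*f_l)\}^{1/2}$,
$$E(1-\tau_l\mid z=l)\le\sum_{l'\ne l}(\pi_{l'}^*/\pi_l^*)^{1/2}e^{-\beta_1\Delta^2/8}\le\pi_{\min}^{-1}e^{-\beta_1\Delta^2/8}\le\omega.$$

(c) Suppose that $K_0\ge2$. Summing (2) over $l'$ and using continuity gives $\tau_l(1-\tau_l)\le\eta<1/4$ everywhere, so no $\tau_l$ takes the value $1/2$. The functions $\log(f_l/f_{l'})$ are nonconstant polynomials, and along a generic ray each tends to $+\infty$ or $-\infty$. Some $\tau_l$ therefore tends to one along that ray. By connectedness, this $\tau_l$ exceeds $1/2$ everywhere, and so $1-\tau_l\le2\eta$. Taking expectations gives $c_0/2\le1-\pi_l^*\le2\eta$, a contradiction. Thus $K_0=1$, and Condition 2 holds with $\kappa=1$. ∎

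### D | Proof of Proposition 2

MCP is $p(t,\lambda)=\int_0^t(\lambda-u/a)_+\,du$. Fix $0<\beta<1/a$. Each example below meets every hypothesis of Corollary 1 except the one omitted. We suppose that an estimator with the asserted properties exists and derive a contradiction.

For the first two examples, take $K_0=1$, $K=2$, $\lambda_3=1$, $\Theta^*=\beta I$, and $\mu^*=(\beta,0,\ldots,0)^\top$. Separability and balance of the weights are then trivial. With probability tending to one, $\widehat\mu_1>0$ and $\widehat\Theta$ is diagonal with $\beta/2<\widehat\theta_{jj}<2/a$. When both copies move together, the objective as a function of the $j$th mean coordinate is, up to a constant,
$$-\tfrac12\widehat\theta_{jj}(\mu_j-\bar x_j)^2-2p(|\mu_j|,\lambda_1),\tag{D1}$$
where $\bar x$ is the sample mean.

*Omitting (i).* Take $p=2$ and $\lambda_1=\lambda_2=n^{-1/2}$. A local maximum of (D1) at $\mu_2=0$ requires $\widehat\theta_{22}|\bar x_2|\le2\lambda_1$, and hence $\sqrt n|\bar x_2|\le4/\beta$. This event has a fixed probability below one.

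*Omitting the margin for $b_0$.* Take any $p\ge2$ with $p\log p=o(n)$, and let $a\lambda_1=a\lambda_2=\beta-1/n$. For $j=1$, (D1) is strictly convex on $(0,a\lambda_1)$, so $\widehat\mu_1\ge a\lambda_1$. The penalty has derivative zero there, which forces $\widehat\mu_1=\bar x_1$. But $P(\bar x_1\ge\beta-1/n)\to1/2$.

*Omitting the margin for $b$.* Take $p=K_0=2$, $K=3$, equal weights, $\Theta_l^*=\beta I$, and $\mu_1^*=-\mu_2^*=(b/2,0)^\top$. Let $b$ be fixed and large enough for Proposition 1(b). Let $\lambda_1=\lambda_2$ be a small constant, and let $a\lambda_3=b-1/n$.

When copies move together, the fusion penalty is $2p(\hat b,\lambda_3)$ with $\hat b=\|\widehat\Upsilon_1-\widehat\Upsilon_2\|_2$. The second derivative of $L$ in $\mu_{11}$ is at least $-\widehat\theta_{111}=-\beta+o_p(1)$. If $\hat b<a\lambda_3$, that of $-2p(\hat b,\lambda_3)=\hat b^2/a-2\lambda_3\hat b$ is $2/a+o_p(1)$. Local maximality therefore forces $P(\hat b\ge a\lambda_3)\to1$.

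On that event, the penalty has zero derivative in all non-null coordinates of $\widehat\Upsilon$. The merged weight is also consistent, because it maximizes a concave function whose limit is uniquely maximized at $1/2$. The estimator is thus a consistent root of the likelihood equations of the oracle model. This is a fixed model with nonsingular information and locally dominated third derivatives of the log-density. In such a model, consistent roots are asymptotically normal with the inverse information as covariance (van der Vaart, 1998, Theorem 5.41). By the delta method, $\sqrt n(\hat b-b)$ has a nondegenerate centered normal limit. Hence $P(\hat b\ge b-1/n)\to1/2$, a contradiction. ∎
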